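# ON THE NUMBER OF GENERALIZED SPLITTING RUNS NEEDED TO SAMPLE FROM A CONDITIONAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many runs of generalized splitting are needed, in the worst case, to sample conditionally on a rare event. We assume that the splitting factor $s$ is fixed, that each of the $\tau$ levels has conditional probability $1/s$, and that each Markov kernel, reversible or not, contracts centered functions in $L^2$ by a fixed factor $\lambda<1$. The required number of runs is polynomial in $\tau$ if and only if $s\lambda^{s+1}<1$, and we find its degree. This condition allows the sample size of a run to have exponentially large variance. When $s\lambda^{s+1}>1$, picking a returned state uniformly takes $(s\lambda^{s+1})^{\tau+o(\tau)}$ runs. Exponentially fewer runs suffice if each state is weighted geometrically by the number of Markov chain steps that produced it. A one-dimensional example shows that no other use of the runs has a better exponent. The matching examples have nonreversible kernels. For reversible kernels, we locate the critical spectral gap within a factor that tends to two as $s$ grows.

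## 1 INTRODUCTION

We are interested in the cost of sampling a random vector given that it falls in a set $B$ of very small probability $p$. Plain rejection takes about $1/p$ trials. The *generalized splitting* (GS) method of Botev and Kroese (2012) approaches $B$ through $\tau$ nested sets. From each state that reaches one of these sets, it runs a Markov chain for $s$ steps and keeps the visited states that belong to the next set.

L'Ecuyer, Botev, and Kroese (2018) proved that every potential trajectory of GS, given that it survives, ends with exactly the desired distribution. They also showed that a state picked uniformly from the output of $n$ runs is biased, and bounded the total variation error by $2\sqrt{2\pi}/(p\sqrt n)$. They noted that a better bound requires assumptions on the algorithm, and asked for versions that converge faster. Botev and L'Ecuyer (2020) improved the rate to $1/n$, and further under a stopping rule. Their constants involve the second and higher moments of the number $M$ of states returned by a run. Rules that select a run by its weight, with less bias than proportional selection, are analyzed by Deligiannidis et al. (2024) and Shin, Pang, and Jun (2026).

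These results leave open how the cost grows with $\tau$ when the levels are well placed and the chains mix well. For sequential Monte Carlo methods, error bounds under spectral assumptions are given by Schweizer (2012), Eberle and Marinelli (2013), and Le Fay, Chopin, and Vihola (2026). The last paper covers the waste-free method of Dau and Chopin (2022), which, like GS, keeps the intermediate states of its chains. Those methods control the population size, whereas a GS run can die out or explode. For classical splitting, exponential rates for the second moment are studied by Glasserman et al. (1998) and Dean and Dupuis (2009).

We find the exact worst-case exponents for GS when every level has conditional probability $1/s$ and every kernel contracts by a factor $\lambda$ in $L^2$. The mechanism is as follows. Passing a level can multiply the second moment of a normalized survival probability by $s$, and $i$ Markov steps multiply its variance by at most $\lambda^{2i}$. In GS, the $i$-th child of a state has received $i$ steps. A typical trajectory therefore sees the geometric mean of the factors $s\lambda^{2i}$, which is $s\lambda^{s+1}$. This number governs uniform selection.

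The second moment of $M$ is driven by the trajectories that receive unusually few steps, and is too pessimistic. Chatterjee and Diaconis (2018) found a similar gap between variance and required sample size in importance sampling. In the other direction, since each trajectory is exact on its own, we are free to favor those that receive unusually many steps. When $s\lambda^{s+1}>1$, this gives a strictly smaller exponent, which we show to be optimal.

Section 2 describes the setting and states the main result. Section 3 proves the upper bounds. Section 4 constructs the examples that match them, and Section 5 concludes.

## 2 THE GENERALIZED SPLITTING METHOD AND ITS COST

Let $\mathbf Y$ have density $f$ on $\mathbb R^d$. An importance function $S$ and levels $\gamma_1<\dots<\gamma_\tau$ define the sets $A_t=\{S>\gamma_t\}$, with $B=A_\tau$. Let $\pi_t$ be the law of $\mathbf Y$ given $\mathbf Y\in A_t$. The target is $\mathbb Q=\pi_\tau$. For $1\le t<\tau$, let $K_t$ be a Markov kernel on $A_t$ that leaves $\pi_t$ invariant. It need not be reversible or have a density.

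Fix an integer $s\ge2$ and a number $\lambda\in(0,1)$. We call these ingredients an *instance* if, for every $t$,
$$
\mathbb P[\mathbf Y\in A_t]=s^{-t},\qquad\text{and}\qquad \|K_tg\|_{L^2(\pi_t)}\le\lambda\|g\|_{L^2(\pi_t)}\ \text{ whenever }\pi_t(g)=0. \tag{1}
$$
Thus $p=s^{-\tau}$. For reversible kernels, the second condition says that the absolute spectral gap is at least $1-\lambda$.

A *run* draws $\mathbf Y$ and sets $\mathscr Y_1=\{\mathbf Y\}\cap A_1$. For $t=1,\dots,\tau-1$, it simulates $s$ successive steps of $K_t$ from each state of $\mathscr Y_t$, independently. The new states that lie in $A_{t+1}$ form the multiset $\mathscr Y_{t+1}$. The run returns $\mathscr Y_\tau$, whose size is $M$.

A potential trajectory has an index $\mathbf j=(j_1,\dots,j_{\tau-1})\in\{1,\dots,s\}^{\tau-1}$. It starts at $X_1=\mathbf Y$, and $X_{t+1}$ is the $j_t$-th state of the chain started from $X_t$. It is *alive* at level $t$ if $X_u\in A_u$ for all $u\le t$. Its *age* is $|\mathbf j|=j_1+\dots+j_{\tau-1}$. For each $\mathbf j$, $t$, and measurable $A$,
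$$
\mathbb P[\mathbf j\text{ is alive at level }t,\ X_t\in A]=s^{-t}\pi_t(A). \tag{2}
$$
This is Proposition 1 of L'Ecuyer, Botev, and Kroese (2018), with the survival probability included. It follows by induction, because $K_t$ preserves $\pi_t$ and the restriction of $\pi_t$ to $A_{t+1}$ is $\pi_{t+1}/s$. In particular, $\mathbb E|\mathscr Y_t|=1/s$, and a run makes $\tau-1$ Markov steps on average.

A *sampler* makes independent runs, decides from what it has seen when to stop, and then outputs a point of $B$ or reports failure. We only require that it fail if none of its runs has visited $B$. It may depend on the instance and may process the visited states in any way. Its *error* is
$$
\sup_{A\subseteq B}\big(\mathbb Q[A]-\mathbb P[\text{output}\in A]\big),
$$
which is the total variation distance when failure is counted as a separate outcome.

Let $\nu$ be a probability vector on $\{1,\dots,s\}$ with positive entries. *Weighted selection* makes $n$ runs and picks a returned state with probability proportional to $\nu(\mathbf j)=\nu_{j_1}\cdots\nu_{j_{\tau-1}}$, where $\mathbf j$ is the index of the state. It fails if all runs are empty. *Uniform selection* is the case $\nu_i=1/s$. Conditional on success, its output has the law $\mathbb Q_n$ studied by L'Ecuyer, Botev, and Kroese (2018).

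Fix $\varepsilon\in(0,1)$. Let $n_{\rm unif}(\tau)$ be the least $n$ for which uniform selection has error at most $\varepsilon$ on every instance. Let $n_{\rm best}(\tau)$ be the infimum of the $n$ for which every instance has a sampler with error at most $\varepsilon$ and at most $n$ runs on average. Clearly $n_{\rm best}\le n_{\rm unif}$.

To describe these quantities, put
$$
\ell=\ln s,\qquad a=2\ln(1/\lambda),\qquad \xi_i=\ell-ai,\qquad \mu=\frac1s\sum_{i=1}^s\xi_i=\ln(s\lambda^{s+1}),
$$
$$
\varphi_\nu(\theta)=\sum_i\nu_ie^{\theta\xi_i},\qquad D(\nu)=\sum_i\nu_i\ln(s\nu_i).
$$
We write $\varphi$ for $\varphi_\nu$ when $\nu$ is uniform. This function is strictly convex, with $\varphi(0)=1$ and $\varphi'(0)=\mu$.

If $\mu<0$, let $\theta_0=\sup\{\theta\in(0,1/2]:\varphi(\theta)<1\}$.

If $\mu>0$, consider $\nu_i\propto\omega^i$. As $\omega$ goes from $1$ to $\infty$, $D(\nu)$ increases from $0$ to $\ell$, while $\sum_i\nu_i\xi_i$ decreases from $\mu$ to $\ell-as$. They are equal for exactly one $\omega>1$. Denote the corresponding vector by $\nu^*$, and put
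$$
\beta=D(\nu^*)=\sum_i\nu_i^*\xi_i\in(0,\mu). \tag{3}
$$
Selection with $\nu^*$ gives each state a weight proportional to $\omega^{|\mathbf j|}$, so we call it *selection by age*. It depends only on $s$ and $\lambda$.

**Theorem 1** Fix $s$, $\lambda$, and $\varepsilon$, and let $\tau\to\infty$. Over the instances satisfying (1), the following hold.

(a) If $s\lambda^{s+1}<1$, then $n_{\rm best}$ and $n_{\rm unif}$ are both $\tau^{1/\theta_0-1+o(1)}$.

(b) If $s\lambda^{s+1}=1$, then $\exp(c\tau^{1/3})\le n_{\rm best}\le n_{\rm unif}\le e^{o(\tau)}$ for some $c>0$ and all large $\tau$.

(c) If $s\lambda^{s+1}>1$, then $n_{\rm unif}=e^{\mu\tau+o(\tau)}$ and $n_{\rm best}=e^{\beta\tau+o(\tau)}$. Selection by age attains the exponent $\beta$.

(d) In all cases, the supremum of $\mathbb E[M^2]$ is $e^{\alpha\tau+o(\tau)}$, where
$$
e^\alpha=\max\{1,\varphi(1/2)^2\}=\max\{1,(\lambda+\dots+\lambda^s)^2/s\}.
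$$

The upper bounds are in Proposition 3, and the lower bounds follow from Propositions 6 and 7. By Jensen's inequality, $\beta<\mu<\alpha$ in case (c).

## 3 PROPERTIES OF WEIGHTED SELECTION

In this section, we bound the error by a moment of order between one and two, and then bound that moment for every instance. Throughout, $\theta\in(0,1/2]$ and $r=1/(1-\theta)\in(1,2]$.

### 3.1 Unbiased Weighting of the Trajectories

For one run and $A\subseteq B$, define
$$
Z(A)=s^\tau\sum_{\mathbf j}\nu(\mathbf j)\,\mathbb I(\mathbf j\text{ is alive at level }\tau,\ X_\tau\in A),\qquad Z=Z(B).
$$
By (2), $\mathbb E[Z(A)]=\mathbb Q[A]$ for every $\nu$. For uniform $\nu$, we have $Z=sM$.

**Proposition 1** Weighted selection from $n$ runs has error at most $\mathbb E[Z^r]/n^{r-1}$. The same bound holds conditionally on success.

*Proof.* Let $Z_1,\dots,Z_n$ correspond to the $n$ runs, and let $0/0=0$. By symmetry and by Jensen's inequality given the first run,
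$$
\mathbb P[\text{output}\in A]=\mathbb E\Big[\frac{nZ_1(A)}{Z_1+\dots+Z_n}\Big]\ge\mathbb E\Big[\frac{nZ(A)}{Z+n}\Big]\ge\mathbb Q[A]-\mathbb E\Big[\frac{Z^2}{Z+n}\Big].
$$
Now use $Z/(Z+n)\le\min(1,Z/n)\le(Z/n)^{r-1}$. Conditioning on success can only increase the left side. □

### 3.2 Bounding the Moment

Moments of order below two are a standard tool for branching martingales; see Biggins (1992). We use the inequality of von Bahr and Esseen (1965): if each term of a finite sum, after the first, has conditional mean zero given the earlier terms, then
$$
\mathbb E\Big|\sum_iV_i\Big|^r\le2\sum_i\mathbb E|V_i|^r. \tag{4}
$$

**Proposition 2** Let $\psi=s^{r-1}\sum_i\nu_i^r$, which is at least 1. For every instance,
$$
\mathbb E[Z^r]\le16s^2\sum_{t=1}^{\tau}\psi^{t-1}\Big(\sum_{k=0}^{\tau-t}\varphi_\nu(\theta)^k\Big)^r. \tag{5}
$$

*Proof.* Norms of functions on $A_t$ are taken with respect to $\pi_t$. For a function $g$ on $A_{t+1}$, let $G_tg$ equal $sg$ on $A_{t+1}$ and zero on the rest of $A_t$. The operator $G_t$ preserves integrals, and $\|G_tg\|_q^q=s^{q-1}\|g\|_q^q$ for $q\ge1$.

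Put $P_{t,i}=K_t^iG_t$. This operator is positive and preserves integrals. By (1),
$$
\|P_{t,i}g\|_2\le e^{\xi_i/2}\|g\|_2\ \text{ if }\pi_{t+1}(g)=0,\qquad \|P_{t,i}1-1\|_2\le\lambda^i\sqrt{s-1}\le e^{\xi_i/2}. \tag{6}
$$
Define $h_\tau=1$ and $h_t=\sum_i\nu_iP_{t,i}h_{t+1}$. Then $h_t$ is the average, over independent $j_t,\dots,j_{\tau-1}$ with law $\nu$, of
$$
P_{t,j_t}\cdots P_{\tau-1,j_{\tau-1}}1=1+\sum_{u=t}^{\tau-1}\Delta_u,\qquad \Delta_u=P_{t,j_t}\cdots P_{u-1,j_{u-1}}(P_{u,j_u}1-1).
$$
Each $\Delta_u$ is a difference of two probability densities, so $\|\Delta_u\|_1\le2$. By (6), $\|\Delta_u\|_2\le\exp((\xi_{j_t}+\dots+\xi_{j_u})/2)$. Hölder's inequality gives
$$
\|\Delta_u\|_r\le\|\Delta_u\|_1^{1-2\theta}\|\Delta_u\|_2^{2\theta}\le2\exp\big(\theta(\xi_{j_t}+\dots+\xi_{j_u})\big).
$$
Since we interpolate after composing the operators, the factor 2 is paid only once. Averaging over the indices yields
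$$
\|h_t\|_r\le2\sum_{k=0}^{\tau-t}\varphi_\nu(\theta)^k. \tag{7}
$$

Give the state $x\in\mathscr Y_t$ with partial index $(j_1,\dots,j_{t-1})$ the weight $v_x=s^t\nu_{j_1}\cdots\nu_{j_{t-1}}$. Let $W_t=\sum_{x\in\mathscr Y_t}v_xh_t(x)$, so that $W_\tau=Z$. If $x_1,\dots,x_s$ is the chain started from $x$, put $C_x=\sum_i\nu_i(G_th_{t+1})(x_i)$. Then $W_{t+1}=\sum_{x\in\mathscr Y_t}v_xC_x$, and $C_x$ has conditional mean $h_t(x)$. Therefore
$$
Z=W_1+\sum_{t=1}^{\tau-1}\sum_{x\in\mathscr Y_t}v_x\big(C_x-h_t(x)\big).
$$
Inequality (4) applies to this sum if we reveal the chains one at a time, level by level, with a zero term for each dead partial index.

When $x$ has law $\pi_t$, so does each $x_i$. Since $C_x$ and $h_t$ are nonnegative, Jensen's inequality then gives
$$
\mathbb E|C_x-h_t(x)|^r\le\mathbb E[C_x^r]+\mathbb E[h_t(x)^r]\le2\,\mathbb E[C_x^r]\le2s^{r-1}\|h_{t+1}\|_r^r.
$$
By (2), $\mathbb E\sum_{x\in\mathscr Y_t}v_x^rg(x)=s^{r-1}\psi^{t-1}\pi_t(g)$ for $g\ge0$. Hence
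$$
\mathbb E[Z^r]\le2s^{r-1}\|h_1\|_r^r+4s^{2r-2}\sum_{t=1}^{\tau-1}\psi^{t-1}\|h_{t+1}\|_r^r\le4s^2\sum_{t=1}^\tau\psi^{t-1}\|h_t\|_r^r.
$$
Inserting (7) proves (5). □

### 3.3 A Sufficient Number of Runs

**Proposition 3** The following bounds hold uniformly over instances.

(i) If $\varphi(\theta)<1$, uniform selection has error at most $16s^2(1-\varphi(\theta))^{-2}\,\tau\,n^{-\theta/(1-\theta)}$.

(ii) Fix $\nu$ and $x>\max\{D(\nu),\sum_i\nu_i\xi_i\}$. With $n\ge e^{x\tau}$ runs, the error of weighted selection tends to zero as $\tau\to\infty$.

(iii) $\mathbb E[M^2]\le16\tau^3e^{\alpha\tau}$.

*Proof.* For uniform $\nu$ we have $\psi=1$, so Propositions 1 and 2 give (i). For general $\nu$, (5) gives
$$
\mathbb E[Z^r]\le16s^2\tau^3\max\{\psi,\varphi_\nu(\theta)^r\}^\tau.
$$
Taking $\nu$ uniform and $\theta=1/2$ proves (iii). Because $r/(r-1)=1/\theta$, the error in (ii) tends to zero if, for some $\theta$,
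$$
x>\max\Big\{\frac{\ln\psi}{r-1},\ \frac{\ln\varphi_\nu(\theta)}{\theta}\Big\}.
$$
As $\theta\downarrow0$, these two terms converge to $D(\nu)$ and $\sum_i\nu_i\xi_i$. □

This proves all the upper bounds in Theorem 1. For (a), let $\theta\uparrow\theta_0$ in (i). For (b) and (c), apply (ii) with uniform $\nu$ and with $\nu^*$.

## 4 EXAMPLES WITH EXPONENTIAL VARIABLES

In all our examples, $\gamma_t=t\ell$, and the *overshoot* $w=S-\gamma_t$ is a standard exponential variable under $\pi_t$.

### 4.1 A Kernel That Climbs Slowly

The following kernel is a continuous version of the winning streak chain (Levin and Peres 2017). Let $\pi$ be the law of $(w,z)$, where $w$ is standard exponential and $z$ is an independent auxiliary variable. Let $d(z)\ge a$ be a step size, and put $F=\{(w,z):w\le d(z)\}$. From $(w,z)$, the kernel $U$ *climbs* to $(w+d(z),z)$ with probability $\chi=e^{-d(z)}$. Otherwise it *resets*, by drawing a new state from $\pi(\cdot\mid F)$.

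**Proposition 4** The kernel $U$ and its time reversal $U^*$ leave $\pi$ invariant, and have norm at most $\lambda$ on the centered functions in $L^2(\pi)$.

*Proof.* Starting from $\pi$, the climbs produce exactly the restriction of $\pi$ to the complement of $F$. The resets have total mass $1-\pi(\chi)=\pi(F)$ and produce the restriction to $F$. This proves invariance.

The function $U^*g$ equals $g(w-d(z),z)$ outside $F$, and equals $\pi((1-\chi)g)/\pi(F)$ on $F$. Therefore
$$
\|U^*g\|_2^2=\pi(\chi g^2)+\frac{\pi((1-\chi)g)^2}{1-\pi(\chi)}.
$$
If $\pi(g)=0$, then $\pi((1-\chi)g)=\pi((\lambda^2-\chi)g)$. Since $\chi\le\lambda^2$, the Cauchy–Schwarz inequality bounds the square of this number by $(\lambda^2-\pi(\chi))\,\pi((\lambda^2-\chi)g^2)$. Hence $\|U^*g\|_2^2\le\lambda^2\|g\|_2^2$. The two kernels are adjoint on the centered functions, so they have the same norm there. □

We write $U_a$ for the kernel with $d\equiv a$ and no auxiliary variable. Its reversal $U_a^*$ moves $w$ to $w-a$ if $w>a$, and otherwise draws a new standard exponential.

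### 4.2 A Univariate Example That Limits Every Sampler

Let $Y$ be standard exponential, let $S(y)=y$, and let each $K_t$ apply $U_a$ to the overshoot. This is an instance by Proposition 4. No step increases $y$ by more than $a$. Along a living trajectory, the overshoots $w_t=X_t-t\ell$ therefore satisfy
$$
0<w_{t+1}\le w_t-\xi_{j_t}. \tag{8}
$$
A surviving trajectory must thus either have a large overshoot somewhere, or have no stretch of levels with too few steps. We make this precise with a barrier argument of the kind used for branching processes with absorption (Kesten 1978). Define
$$
R(\mathbf j)=\max_{1\le u\le v<\tau}(\xi_{j_u}+\dots+\xi_{j_v}),
$$
and let $\mathbf J$ be a uniformly distributed index.

**Proposition 5** In this example, for every $H>0$, the probability $q$ that a run visits $B$ satisfies
$$
q\le\tau e^{-H}+\mathbb P[R(\mathbf J)\le H]. \tag{9}
$$

*Proof.* By (2), the expected number of states of $\mathscr Y_t$ with overshoot above $H$ is $e^{-H}/s$. The probability that such a state occurs at some level is at most $\tau e^{-H}$.

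Suppose that none occurs and that the run visits $B$. Every visited state in $B$ is retained, so some $X_t\in\mathscr Y_t$ lies in $B$. Extend its partial index to a full index $\mathbf j$ in any way, and put $w_u=X_t-u\ell$ for $t<u\le\tau$. Then (8) holds at every level, and all the $w_u$ are at most $H$. It follows that $R(\mathbf j)\le H$.

The number of partial indices at level $t$ whose extensions all satisfy $R\le H$ is at most $s^{t-1}\mathbb P[R(\mathbf J)\le H]$. By (2), each is alive with its state in $B$ with probability $s^{-\tau}$. Since $\sum_{t=1}^\tau s^{t-1-\tau}\le1$, a union bound gives (9). □

**Proposition 6** The lower bounds on $n_{\rm best}$ and on the supremum of $\mathbb E[M^2]$ in Theorem 1 hold.

*Proof.* Suppose a sampler makes $N$ runs. The event $\{N\ge i\}$ is independent of run $i$, so the sampler succeeds with probability at most $q\,\mathbb E[N]$. Hence $n_{\rm best}\ge(1-\varepsilon)/q$, where $q$ is the probability of visiting $B$ in any chosen instance.

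*Case $\mu>0$.* Take $H=\beta(\tau-1)$. If $R(\mathbf j)\le H$, then $\sum_t\xi_{j_t}\le H$, and (3) gives $|\mathbf j|\ge(\tau-1)\sum_ii\nu_i^*$. Because $\ln\nu_i^*$ is affine and increasing in $i$,
$$
\nu^*(\mathbf j)\ge\exp\Big((\tau-1)\sum_i\nu_i^*\ln\nu_i^*\Big)=(e^\beta/s)^{\tau-1}.
$$
The numbers $\nu^*(\mathbf j)$ sum to one, so there are at most $(se^{-\beta})^{\tau-1}$ such indices. By (9),
$$
q\le(\tau+1)e^{-\beta(\tau-1)}. \tag{10}
$$

For the next two cases, cutting $\mathbf J$ into disjoint blocks of length $k$ gives
$$
\mathbb P[R(\mathbf J)\le H]\le\exp\big(-\lfloor(\tau-1)/k\rfloor\,\mathbb P[\xi_{J_1}+\dots+\xi_{J_k}>H]\big). \tag{11}
$$

*Case $\mu=0$.* Take $H=\tau^{1/3}$ and $k=\lceil\tau^{2/3}\rceil$. By the central limit theorem, the probability on the right of (11) has a positive limit. Thus $q\le\exp(-c\tau^{1/3})$ for some $c>0$ and large $\tau$.

*Case $\mu<0$ and $\theta_0<1/2$.* Here $\varphi(\theta_0)=1$ and $m_0:=\varphi'(\theta_0)>0$. Cramér's theorem gives
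$$
\mathbb P[\xi_{J_1}+\dots+\xi_{J_k}\ge km_0]=e^{-k\theta_0m_0+o(k)}.
$$
Fix $\eta\in(0,1)$, and take $H=(1-\eta)(\ln\tau)/\theta_0$ and $k=\lfloor H/m_0\rfloor+1$. The bound in (11) is then at most $\exp(-\tau^{\eta-o(1)})$. Hence $q\le2\tau^{1-(1-\eta)/\theta_0}$ for large $\tau$, and we let $\eta\downarrow0$.

*Case $\mu<0$ and $\theta_0=1/2$.* Use instead the kernels $K_t(x,\cdot)=\pi_t$. Then $|\mathscr Y_t|$ is a critical Galton–Watson process with binomial$(s,1/s)$ offspring. By Kolmogorov's estimate, it reaches level $\lceil\tau/2\rceil$ with probability $O(1/\tau)$. By (2), an earlier visit to $B$ has probability $O(s^{-\tau/2})$. Thus $q=O(1/\tau)$.

*Second moment.* Return to the kernels $U_a$, and put $\Sigma=\sum_t\xi_{J_t}$. By (8), survival of $\mathbf j$ forces $Y>\sum_t\xi_{j_t}$. So (2) gives $\mathbb E[M\,\mathbb I(Y>x)]\ge\mathbb P[\Sigma\ge x]/s$ for every real $x$. Since $\mathbb P[Y>x]\le e^{-x}$, the Cauchy–Schwarz inequality yields
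$$
\mathbb E[M^2]\ge s^{-2}e^x\,\mathbb P[\Sigma\ge x]^2.
$$
The variable $\Sigma$ takes at most $s\tau$ values, and $\mathbb E[e^{\Sigma/2}]=\varphi(1/2)^{\tau-1}$. One of these values therefore satisfies $e^{x/2}\mathbb P[\Sigma=x]\ge\varphi(1/2)^{\tau-1}/(s\tau)$. Together with $\mathbb E[M^2]\ge s^{-2}$, this proves the lower bound in (d). □

### 4.3 A Bivariate Example That Defeats Uniform Selection

It remains to prove the lower bound on $n_{\rm unif}$ when $\mu>0$. In the next example, the runs return many states, but almost all of them lie in a negligible part of $B$.

Let $L=\lceil\tau^{2/3}\rceil$ and $T=\tau-L$, with $\tau$ large. The state $(y,z)$ has independent standard exponential coordinates, and
$$
S(y,z)=\begin{cases}y&\text{if }y\le T\ell,\\ T\ell+z&\text{if }y>T\ell.\end{cases}
$$
Call a state *red* if $z>z_0:=L(\ell+sa+1)$, and *blue* otherwise. Put $\delta=e^{-z_0}$ and $a'=2\ell/(s+1)$. Since $\mu>0$, we have $a'>a$.

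- For $t<T$, the kernel $K_t$ applies $U$ to $(y-t\ell,z)$, with step size $a$ for blue states and $a'$ for red states.
- For $t\ge T$, it redraws $y$ given $y>T\ell$ and applies $U_a^*$ to the overshoot $z-(t-T)\ell$.

Averaging over $y$ is a contraction in $L^2$, so Proposition 4 shows that this is an instance. Define $E=B\cap\{z>L(\ell+1)\}$, for which $\mathbb Q[E]=e^{-L}$.

**Proposition 7** Let $0<\eta<\mu$ and $\exp(\tau^{3/4})\le n\le e^{(\mu-\eta)\tau}$. With probability tending to one, uniformly over these $n$, the $n$ runs return at least one state and a proportion $1-o(1)$ of the returned states lie in $E$. In particular, the error of uniform selection and the total variation distance between $\mathbb Q_n$ and $\mathbb Q$ both tend to one.

*Proof.* After level $T$, a trajectory makes at most $sL$ steps. If it is red at level $T$, each of these steps subtracts $a$ from $z$, and $z$ stays above $L(\ell+1)$. Every red state of $\mathscr Y_T$ thus has $s^L$ terminal descendants, all in $E$.

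Over the $n$ runs, let $N_{\rm r}$ count the red states at level $T$. Let $N_{\rm b}$ count the terminal descendants of the blue states at level $T$. It suffices to show that, with probability tending to one, $N_{\rm r}>0$ and $N_{\rm b}=o(s^LN_{\rm r})$. Indices in this proof have length $T-1$.

*Lower bound on $N_{\rm r}$.* The numbers $\xi_i'=\ell-a'i$ have mean zero and absolute value at most $\ell$. Put $H=2\ell\sqrt\tau$, and let $\mathcal J$ be the set of indices whose partial sums $\xi'_{j_1}+\dots+\xi'_{j_k}$ all lie in $[-H,H]$. By Kolmogorov's maximal inequality, $\mathcal J$ contains at least three quarters of the indices.

Call a run *favorable* if it starts red with $y>\ell+H$. This has probability $\delta e^{-H}/s$. In a favorable run, a trajectory with index in $\mathcal J$ stays alive and red as long as it does not reset. Let $V$ count the indices in $\mathcal J$ that reach level $T$ without a reset, with $V=0$ if the run is not favorable.

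Given a favorable start, the first $k$ entries of $\mathbf j\in\mathcal J$ involve no reset with probability
$$
e^{-a'(j_1+\dots+j_k)}\in[s^{-k}e^{-H},\ s^{-k}e^H].
$$
Two indices whose longest common prefix has length $k$ share these steps and at most $s$ more. Since $e^{-a's}\ge s^{-2}$, two such indices in $\mathcal J$ are both counted with probability at most $s^{-2(T-1)+k+2}e^{3H}$. For each $k\in\{0,\dots,T-1\}$, there are at most $s^{2(T-1)-k}$ such pairs. Hence
$$
\mathbb E[V]\ge\frac{\delta e^{-2H}}{2s},\qquad \mathbb E[V^2]\le\delta\tau se^{2H}.
$$
By Chebyshev's inequality,
$$
\mathbb P\Big[N_{\rm r}<\frac{n\delta e^{-2H}}{4s}\Big]\le\frac{16\tau s^3e^{6H}}{n\delta}. \tag{12}
$$
This tends to zero because $\ln(1/\delta)=O(\tau^{2/3})$ and $\ln n\ge\tau^{3/4}$.

*Upper bound on $N_{\rm b}$.* Put $y_0=(\mu-\eta/2)\tau$. With probability at least $1-e^{-\eta\tau/2}$, all runs start with $y\le y_0$. Consider a trajectory that has such a start and is alive and blue at level $T$. Either it was always blue, or at some step it reset from a red state.

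In the first case, (8) applies and gives $\sum_{t<T}\xi_{j_t}<y_0$. The mean of this sum over all indices is $\mu\tau-o(\tau)$. By Hoeffding's inequality, the proportion of indices satisfying this condition is at most $e^{-c\tau}$ for some $c>0$.

For the second case, fix an index and one of its at most $s\tau$ steps, made with $K_t$. Given survival to level $t$, the state before that step has law $\pi_t$. A reset then has probability at least $1-\lambda^2$, and a reset from a red state has probability at most $\delta$. The future after a reset does not depend on the state before it. Therefore
$$
\mathbb P[\text{reset from red at that step, alive at level }T]\le\frac{\delta}{1-\lambda^2}\,s^{-T}.
$$
Summing over steps and indices, the expected number of blue states at level $T$ that come from a start $y\le y_0$ is at most $e^{-c\tau}+\tau\delta/(1-\lambda^2)=O(\tau\delta)$ per run.

The expected number of terminal descendants of a state at level $T$ depends only on $z$, and has mean one under $\pi_T$. Given the values of $y$ and the colors along a trajectory that is blue at level $T$, its current $z$ is a standard exponential conditioned on $z\le z_0$. Its expected number of terminal descendants is thus at most $1/(1-\delta)$. Markov's inequality now shows that $N_{\rm b}\le n\tau^2\delta$ with probability tending to one.

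Combining this with (12), with probability tending to one,
$$
\frac{N_{\rm b}}{s^LN_{\rm r}}\le4s\tau^2e^{2H}s^{-L},
$$
and the right side tends to zero. □

For $n<\exp(\tau^{3/4})$, inequality (10) shows that uniform selection fails with probability tending to one in the univariate example. Hence $n_{\rm unif}>e^{(\mu-\eta)\tau}$ for every $\eta\in(0,\mu)$ and all large $\tau$. This completes the proof of Theorem 1.

### 4.4 A Reversible Example

Our upper bounds apply to reversible kernels, but the kernels $U$ are not reversible. We now show that reversibility does not remove the exponential regime.

Define $b>0$ by $\cosh b=1/\lambda$. In the univariate problem, let each $K_t$ move the overshoot up by $2b$ with probability $u=e^{-b}/(2\cosh b)$, and down by $2b$ otherwise. When $w\le2b$, replace the down move by a draw from the standard exponential law conditioned on $(0,2b]$.

**Proposition 8** These kernels are reversible and satisfy (1). If $(s+1)b\tanh b<\ln s$, then $\mathbb P[M>0]\le e^{-c\tau}$ for some $c>0$ and all large $\tau$.

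*Proof.* Detailed balance follows from $u=(1-u)e^{-2b}$. The up and down shifts together form a self-adjoint operator of norm at most $ue^b+(1-u)e^{-b}=\lambda$. The boundary draw adds a positive semidefinite operator of rank one. Thus the spectrum lies in $[-\lambda,1]$, and the spectral subspace above $\lambda$ has dimension at most one. That subspace contains the constants, which proves (1).

By detailed balance, a trajectory conditioned on survival and read backward starts from $\pi_\tau$, then makes $j_{\tau-1}$ steps of $K_{\tau-1}$, and so on down to $j_1$ steps of $K_1$. The changes in $y$ at these steps are bounded below by independent variables equal to $2b$ with probability $u$ and to $-2b$ otherwise. These variables have mean $-2b\tanh b$.

For a uniform index conditioned on survival, the initial state $Y$ is therefore bounded below by a sum of $\tau-1$ bounded i.i.d. variables with mean $\mu'=\ell-(s+1)b\tanh b>0$. By (2) and Hoeffding's inequality, $\mathbb E[M\,\mathbb I(Y\le\mu'\tau/2)]$ is exponentially small. So is $\mathbb P[Y>\mu'\tau/2]$, and their sum bounds $\mathbb P[M>0]$. □

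Since $b\tanh b\sim2(1-\lambda)$ as $\lambda\to1$, the critical gap for reversible kernels lies between $(1+o(1))(\ln s)/(2s)$ and $(1+o(1))(\ln s)/s$ as $s\to\infty$.

### 4.5 Discussion on the Bounds

Suppose that $\beta<x<\mu$, and make $\lceil e^{x\tau}\rceil$ runs in the bivariate example. From the very same returned states, uniform selection has error tending to one and selection by age has error tending to zero.

The uniform race of Shin, Pang, and Jun (2026), applied to the run sizes, does not repair uniform selection here. It picks the run that maximizes $M_i$ divided by an independent uniform variable, after which we pick one of its states uniformly. A nonempty run $i$ wins with probability
$$
M_i\int_0^{1/M_i}\prod_{k\ne i}(1-vM_k)_+\,\mathrm dv\le\min\Big\{1,\frac{M_i}{\sum_{k\ne i}M_k}\Big\}\le\frac{2M_i}{\sum_kM_k}.
$$
No state gets more than twice its probability under uniform selection, so Proposition 7 gives the same conclusion for this rule. It also covers independent Metropolis–Hastings over the nonempty runs, which those authors show has the same output law.

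Table 1 evaluates the formulas of Theorem 1. For $\lambda$ between its two thresholds, the second moment that enters the bounds of Botev and L'Ecuyer (2020) can grow as a power of $1/p$, while a number of runs polynomial in $\ln(1/p)$ always suffices. For a small gap $g=1-\lambda$, a polynomial second moment requires $s$ of order $g^{-2}$, whereas polynomial sampling cost requires only $s$ of order $g^{-1}\ln(1/g)$.

Table 1: Thresholds on $\lambda$, and worst-case growth at $\lambda=0.9$ with rounded exponents and lower-order factors omitted.

| $s$ | Threshold for $\mathbb E[M^2]$ | Threshold for sampling | $\mathbb E[M^2]$ | $n_{\rm unif}$ | $n_{\rm best}$ |
|---|---|---|---|---|---|
| 2 | 0.790 | 0.794 | $p^{-0.55}$ | $p^{-0.54}$ | $p^{-0.43}$ |
| 10 | 0.774 | 0.811 | $p^{-0.54}$ | $p^{-0.50}$ | $p^{-0.24}$ |
| 100 | 0.909 | 0.955 | $\ln(1/p)$ | $\ln(1/p)$ | $\ln(1/p)$ |

## 5 CONCLUSION

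For exactly balanced levels and kernels with a fixed $L^2$ contraction factor $\lambda$, GS samples from the conditional distribution at polynomial worst-case cost precisely when $s\lambda^{s+1}<1$. Above this threshold, uniform selection wastes an exponential factor, and selection by age attains the best exponent that independent GS runs allow. The lower bounds do not cover methods that change the splitting itself, for example by keeping the population size fixed. We have not determined the exact growth rate at $s\lambda^{s+1}=1$, or the exact threshold for reversible kernels.
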